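\documentclass[11pt, a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{microtype}

\newcommand{\eqdef}{\triangleq}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\sat}{\operatorname{sat}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\emph{Proof.}}{\hfill$\square$\medskip}

\begin{document}

\title{Smoothed Complexity of a Parametric Active-Set Algorithm for Nonmonotone Generalized Nash Equilibrium Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

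\begin{abstract}
We bound the number of pivots needed to solve linear-quadratic generalized Nash equilibrium problems without assuming monotonicity. The algorithm is a variant of the parametric active-set method gPAQ of Bemporad and Tatarenko (2026) in which the homotopy parameter may decrease. The shared constraints define an arbitrary rational polytope, and only the costs are perturbed by Gaussian noise. For every game, the expected number of pivots is at most a polynomial times a geometric index of nonmonotonicity. The bound is polynomial when the symmetric part of the pseudogradient matrix has a fixed number $k$ of negative eigenvalues, a class that is PPAD-hard in the worst case, and we show that its degree must grow linearly with $k$. It is also polynomial for a $\mu$-strongly monotone game in $n$ variables plus random interactions of standard deviation $\sigma$, provided that $\mu\ge\sigma\sqrt n$, or $\mu\ge\sigma\sqrt{n/2}$ for nonnegative decisions. In this regime a constant fraction of the eigenvalues can be negative. Both thresholds are sharp for the expected size of the solution set of the homotopy.
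\end{abstract}

\section{Introduction}
In a generalized Nash equilibrium problem (GNEP), several agents optimize coupled costs under common constraints~\cite{FK07}. When equilibria are computed online, as in game-theoretic model predictive control (MPC), one needs to know on which games a solver terminates and how many iterations it takes.

We consider linear-quadratic GNEPs (LQ-GNEPs), whose variational equilibria solve an affine variational inequality. Guarantees for their solvers usually require a monotone pseudogradient~\cite{BT26,BT26b}. Convexity of each agent's cost does not imply this property. In the experiments of~\cite{BT26}, for example, it is enforced by shifting the random test matrices and by selecting the MPC weights.

Without monotonicity, the worst case is hard even for games that are close to monotone. Bimatrix games of rank three are PPAD-hard~\cite{Meh18}, and finding a Karush--Kuhn--Tucker (KKT) point of a quadratic program with two negative eigenvalues is CLS-complete~\cite{Lan26}. General bimatrix games remain hard after a small random perturbation~\cite{CDT09}. Positive results for fixed rank rely on enumeration. They include approximation schemes~\cite{Vav92,KT10} and a smoothed analysis of quasi-concave minimization~\cite{KN07}.

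Pivoting methods compute an exact equilibrium by following a piecewise-affine path~\cite{Lem65,Eav76,CF96}, which can be exponentially long~\cite{SvS06}. Bemporad and Tatarenko~\cite{BT26} recently showed that the parametric active-set method for quadratic programming~\cite{Bes96,FKPBD14} does not need a symmetric matrix. Their algorithm, gPAQ, solves strongly monotone LQ-GNEPs and takes few pivots in their tests, although its proven bound is exponential. For linear programming, the analogous gap is addressed by smoothed analysis~\cite{ST04,BH25,BBHK25}.

In this paper, we ask how much \emph{monotonicity} the parametric active-set method needs in order to be fast. Our main result, Theorem~\ref{thm:main}, applies to every LQ-GNEP on a rational polytope with a known interior point. After a Gaussian perturbation of the costs, the expected number of pivots of the algorithm of Sections~\ref{sec:formulation} and~\ref{sec:path} is at most a polynomial times an index $\mathcal I$, defined through Gaussian widths (Section~\ref{sec:count}). The index is polynomial for games with a fixed number $k$ of negative eigenvalues, and on such games the algorithm can need $n^{\Omega(k)}$ pivots (Section~\ref{sec:rank}). It equals one for strongly monotone games with added random interactions, well past the point where these destroy monotonicity, up to a threshold that we show to be sharp (Section~\ref{sec:random}). Section~\ref{sec:examples} derives a polynomial bound for nonmonotone game-theoretic MPC and a subexponential bound for all bimatrix games, and Section~\ref{sec:conclusion} concludes. We know of no earlier pivot bounds of these kinds.

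The proof writes the expected number of breakpoints as an integral of determinants. It then replaces each determinant by the Jacobian of a \emph{monotone} game. The latter has only one equilibrium, so the exponentially many active sets map to disjoint regions and their contributions add up to a single Gaussian integral.

Several ingredients come from earlier work. Counting equilibria by integrating determinants is the Kac--Rice method~\cite{EKS94,FK16,RRBBT23}, and the control of minors of monotone maps is related to~\cite{AA99}. Random right-hand sides, random intermediate problems, and logarithmic time scales have been used for the simplex method~\cite{KS06,DH16,BH25,BBHK25}. The final Gaussian integral is bounded by an inequality of McMullen and Vitale~\cite{McM91,Vit96}.

\subsection{Notation}
A prime denotes transposition, $M^*$ the conjugate transpose, $\adj M$ the adjugate, and $M_s\eqdef\frac12(M+M')$. The norm $\|\cdot\|$ is the Euclidean or the spectral one. The $i$th row of $A$ is $a_i'$, and $A_J$ collects the rows indexed by $J$. We write $\one$ for the vector of ones, $u^\pm\eqdef\max\{\pm u,0\}$ componentwise, and $u_{-i}$ for $u$ without its $i$th entry. The density of $\mathcal N(0,r^2I)$ on $\rr^n$ is $\varphi_r$. The \emph{Gaussian width} of a nonempty bounded set $S\subset\rr^n$ is $w(S)\eqdef\E\sup_{s\in S}s'\zeta$, where $\zeta\sim\mathcal N(0,I)$. It is nonnegative, and $w(S_1+S_2)=w(S_1)+w(S_2)$. Unless stated otherwise, $O(\cdot)$ hides absolute constants.

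\section{Problem formulation and preliminaries}
\label{sec:formulation}
Let $x=(x_1,\ldots,x_N)\in\rr^n$ collect the decisions of $N$ players. Player $i$ minimizes $\frac12x_i'C_{ii}x_i+x_i'\sum_{j\ne i}C_{ij}x_j+c_i'x_i$ over $x_i$, subject to $x\in K\eqdef\{x:Ax\le b\}$ with $A\in\rr^{m\times n}$. The pseudogradient is $F(x)\eqdef Cx+c$. We call $x$ an \emph{equilibrium} if, for some $\lambda\in\rr^m$,
\begin{equation}
 Cx+c+A'\lambda=0,\quad Ax\le b,\quad \lambda\ge0,\quad \lambda'(b-Ax)=0.
\label{eq:kkt}
\end{equation}
If $C_{ii}=C_{ii}'\succeq0$ for all $i$, these points are the variational generalized Nash equilibria~\cite{FK07}. Our proofs use only~\eqref{eq:kkt}, so $C$ may be any square matrix.

\begin{assumption}[Constraints]\label{ass:K}
We have $\|x\|\le R$ on $K$, and a point $x_0$ with $Ax_0<b$ is known. The rows are scaled so that $b=Ax_0+\one$.
\end{assumption}
Then $m>n$, and $\rho\eqdef1/\max_i\|a_i\|\le R$ is the distance from $x_0$ to the boundary of $K$.

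\begin{assumption}[Costs]\label{ass:F}
For some $\sigma\ge0$ and $\tau>0$,
\[
 C=\bar C+\sigma G,\qquad c=\bar c+\tau g
\]
where the entries of $G\in\rr^{n\times n}$ and $g\in\rr^n$ are independent standard Gaussians. The numbers $\sigma,\tau$ and the entries of $\bar C,\bar c,A,b$ are rational, with common denominator $U$ and absolute value at most $U$.
\end{assumption}
The nominal game $(\bar C,\bar c,A,b)$ is otherwise arbitrary, and our bounds depend on $U$ only through $\log U$. For $\sigma=0$ only the linear terms are perturbed, which preserves the structure of $C$. For $\sigma>0$ one should think of each coordinate as a player.

\subsection{An index of nonmonotonicity}
Each component of $F(x)$ has standard deviation $r(x)\eqdef\sqrt{\tau^2+\sigma^2\|x\|^2}$. We measure the feasible set in units of this noise by setting
\[
 \hat K\eqdef\{\alpha x/r(x):\ x\in K,\ 0\le\alpha\le1\},\qquad \omega\eqdef\sigma w(\hat K).
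\]
Since $\sigma\hat K$ lies in the unit ball, $\omega\le\sqrt n$. For a bounded set $S$, let
\[
 \mathcal W(S)\eqdef\inf\Big\{\sum_{l}e^{w(S_l)}:\ S\subseteq\bigcup_lS_l\Big\}
\]
where the infimum is over finite covers by nonempty bounded sets. A similar combination of covering numbers and widths appears in~\cite{Mou23}.

Fix any symmetric $V\succeq0$ and any $\mu\ge0$ such that
\begin{equation}
 \bar C_s+V\succeq\mu I
\label{eq:V}
\end{equation}
and define the \emph{index}
\begin{equation}
 \mathcal I\eqdef\mathcal W(2V\hat K)\,\exp\Big(\tfrac12\big[(\omega-\mu/\sigma)^+\big]^2\Big)\ge1
\label{eq:index}
\end{equation}
where the second factor is $1$ if $\sigma=0$. The first factor charges for the correction $V$ that makes the nominal game monotone. The second charges for random interactions in excess of the margin $\mu$. The pair $(V,\mu)$ enters only the analysis, so it can be chosen to make $\mathcal I$ as small as possible.

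We also use the constants
\begin{equation}
\begin{aligned}
 &B_{\max}\eqdef2(m+1)^{n+1},&&\gamma\eqdef2\sqrt{n+1}+\sqrt{2\log B_{\max}}\\
 &L\eqdef\|\bar C\|R+\|\bar c\|+\gamma(\sigma R+\tau),&&\chi\eqdef\frac{RL}{\rho\tau}\ge1.
\end{aligned}
\label{eq:constants}
\end{equation}
Note that $\gamma=O(\sqrt{n\log m})$. The event $\mathcal E\eqdef\{\|[G\ g]\|\le\gamma\}$ fails with probability at most $1/B_{\max}$, because an $n\times p$ standard Gaussian matrix has norm above $\sqrt n+\sqrt p+s$ with probability at most $e^{-s^2/2}$~\cite{DS01}. On $\mathcal E$ we have $\|F(x)\|\le L$ for all $x\in K$.

\subsection{Parametric homotopy}
Without monotonicity, the initial problem of gPAQ can have several equilibria, and the path can return to it. We therefore keep the costs fixed and let the feasible set grow from a single point, as van den Elzen and Talman do for bimatrix games~\cite{vdET91}. Draw $d$ uniformly from $[\frac13,\frac23]^m$, independently of $(G,g)$, and set
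\begin{equation}
 b(t)\eqdef Ax_0+v(t),\qquad
 v(t)\eqdef\begin{cases}2td,&0\le t\le\frac12\\ \one-2(1-t)(\one-d),&\frac12\le t\le1.\end{cases}
\label{eq:homotopy}
\end{equation}
Since $b(1)=b$, the target problem has the original constraints. For $0<t<1$, the vector $v(t)$ is uniform on a cube $Q_t\subset(0,1)^m$ of side
\[
 \beta=\beta(t)\eqdef\tfrac23\min\{t,1-t\}.
\]
Moreover, $\partial v/\partial d=3\beta I$, $\|\dot v\|_\infty\le\frac43$, and $\max_iv_i\le2\min_iv_i$.

Write the multipliers as $u^+$ and the slacks as $u^-$, with $u\in\rr^m$. The KKT conditions for $b(t)$ become
\begin{equation}
 Cx+c+A'u^+=0,\qquad A(x-x_0)+u^-=v(t).
\label{eq:normal}
\end{equation}
Let $\mathcal S$ be the set of all solutions $(x,u,t)$ with $0<t<1$.

\begin{proposition}\label{prop:bounded}
Every $(x,u,t)\in\mathcal S$ satisfies $x\in K$ and $\|u^+\|_1\le4R\|F(x)\|$.
\end{proposition}
\begin{proof}
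Since $A(x-x_0)\le v\le\one$, both $x$ and $x_0+(x-x_0)/\max_iv_i$ belong to $K$. Hence $\|x-x_0\|\le2R\max_iv_i\le4R\min_iv_i$. By~\eqref{eq:normal}, $\|u^+\|_1\min_iv_i\le v'u^+=-F(x)'(x-x_0)$, which gives the claim.
\end{proof}

\section{Active-set path-following}
\label{sec:path}
The \emph{active set} of a point of $\mathcal S$ is $J=\{j:u_j>0\}$. A point with $u_i=0$ is a \emph{breakpoint of type} $(J,i)$, and $B$ denotes the total number of breakpoints in $\mathcal S$. For $i\notin J$, on each of the two halves $(0,\frac12)$ and $(\frac12,1)$, define
\begin{equation}
 H_J\eqdef\begin{bmatrix}C&A_J'\\-A_J&0\end{bmatrix},\qquad
 \Delta_{J,i}\eqdef\det\begin{bmatrix}C&A_J'&0\\-A_J&0&\dot v_J\\-a_i'&0&\dot v_i\end{bmatrix}.
\label{eq:Delta}
\end{equation}

The algorithm, which we call rPAQ (``reversible'' gPAQ), is as follows.
\begin{enumerate}
\item Solve the linear program $\min\{F(x_0)'z:Az\le d\}$ and let $J$ be its optimal active set. Start at $t=0$, with $t$ increasing.
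\item Follow the line of solutions of~\eqref{eq:normal} with active set $J$ until $t=1$, $t=\frac12$, or some $u_i$ vanishes.
\item If $t=1$, return $x$. If $t=\frac12$, pass to the other half, keeping the direction of $t$. Otherwise \emph{pivot}: add $i$ to $J$ or remove it from $J$, and orient the new line so that $u_i$ changes sign. Go to Step~2.
\end{enumerate}
Each iteration requires one linear system and one ratio test. Unlike in gPAQ, $t$ may decrease after a pivot. Correctness follows by the classical argument for piecewise-linear homotopies~\cite{Eav76}.

\begin{proposition}\label{prop:path}
Under Assumptions~\ref{ass:K} and~\ref{ass:F}, the following hold almost surely.
\begin{itemize}
\item[($i$)] At a breakpoint, exactly one $u_i$ vanishes, $t\ne\frac12$, $\Delta_{J,i}\ne0$, and $|J|\le n$. Each half contains at most one breakpoint of each type, so $B\le B_{\max}$.
\item[($ii$)] $\mathcal S$ is a disjoint union of finitely many closed polygons and polygonal arcs. Exactly one end of an arc tends to $t=0$, and all other ends tend to $t=1$.
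\item[($iii$)] rPAQ returns an equilibrium after at most $B$ pivots.
\end{itemize}
\end{proposition}
\begin{proof}
Fix $G$, a half, and a sign pattern of $u$ in $\{+,0,-\}^m$. Equations~\eqref{eq:normal} express $(c,d)$ as a smooth function $\Theta$ of $x$, $t$, and the nonzero entries of $u$. By Sard's theorem, $(c,d)$ is almost surely a regular value of all these maps, and of those obtained by freezing $t=\frac12$. In particular, it is not attained when the domain has dimension less than $n+m$. This excludes two vanishing entries of $u$, and breakpoints at $t=\frac12$. For type $(J,i)$, implicit differentiation of~\eqref{eq:normal} gives
\begin{equation}
 |\det D\Theta|=(3\beta)^{-m}|\Delta_{J,i}|.
\label{eq:jacobian}
\end{equation}
So $\Delta_{J,i}\ne0$ at a breakpoint, which forces $|J|\le n$. It also makes~\eqref{eq:normal} a nonsingular linear system in $(x,u_{-i},t)$, and ($i$) follows.

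By the same nonsingularity, $\mathcal S$ is the graph of a piecewise-affine function of $u_i$ near a breakpoint. By regularity, it is the graph of such a function of $t$ near a point with $t=\frac12$, and it is a line near any other point. Thus $\mathcal S$ is a one-dimensional manifold without boundary, made of finitely many segments. It is closed in the slab $0<t<1$ and bounded by Proposition~\ref{prop:bounded}. Hence every end of an arc converges to a point with $t\in\{0,1\}$.

Almost surely, the linear program in Step~1 has a unique solution $z^\star$, with $n$ linearly independent active constraints and positive multipliers. Then $z^\star$ is also the unique solution for all nearby cost vectors. If $(x,u,t)\in\mathcal S$ and $t<\frac12$, the vector $(x-x_0)/(2t)$ minimizes $F(x)'z$ over $Az\le d$, and $F(x)\to F(x_0)$ uniformly as $t\to0$. So for small $t$ we have $x=x_0+2tz^\star$, and $u$ is unique. This proves ($ii$). The algorithm follows the arc that starts at $t=0$, and the other end of this arc satisfies~\eqref{eq:kkt} by continuity.
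\end{proof}

\section{Expected number of pivots}
\label{sec:count}
We bound $\E B$, which counts the breakpoints on all components of $\mathcal S$.

\subsection{Comparison with monotone matrices}
The first lemma is an elementary inequality. It says that replacing the Hermitian part of a matrix by a two-sided majorant can only increase the modulus of its determinant.

\begin{lemma}\label{lem:det}
Let $S^*=-S$, and let $X,P$ be Hermitian with $-P\preceq X\preceq P$. Then $|\det(S+X)|\le|\det(S+P)|$.
\end{lemma}
\begin{proof}
Let $P_\pm\eqdef\frac12(P\pm X)\succeq0$. By continuity we may assume $P_+\succ0$. Then $M\eqdef S+P_+$ is invertible, and $M^{-1}+M^{-*}=2M^{-*}P_+M^{-1}\succeq0$. Hence the eigenvalues $\theta_l$ of $P_-^{1/2}M^{-1}P_-^{1/2}$ have nonnegative real parts, so $|1-\theta_l|\le|1+\theta_l|$. The claim follows from $S+X=M-P_-$, $S+P=M+P_-$, and $\det(M\pm P_-)=\det M\prod_l(1\pm\theta_l)$.
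\end{proof}

The next lemma replaces a Gaussian perturbation by multiples of the identity. Let $\Pi\eqdef\diag(I_n,0)$.

\begin{lemma}\label{lem:gauss}
Let $S,X,P$ be as in Lemma~\ref{lem:det}, of order at least $n$, with $P\succeq\mu\Pi$. Let $\sigma>0$, and let $\eta_j>0$ solve $\eta_j^2+2\mu\eta_j=j\sigma^2$. Then
\[
 \E\big|\det\big(S+X+\sigma\diag(G,0)\big)\big|\le\sum_{j\ge1}e^{(1-j)/2}\,|\det(S+P+\eta_j\Pi)|.
\]
\end{lemma}
\begin{proof}
For a square matrix $M$, consider the minors obtained by deleting $j$ of the first $n$ rows and $j$ of the first $n$ columns. Let $q_j(M)$ be the sum of their squared moduli, and let $f_M(s)\eqdef\sum_jq_j(M)s^j$. Distinct minors of $G$ are orthogonal in $L^2$, and a minor of order $j$ has second moment $j!$. Expanding the determinant in these minors gives
\begin{equation}
\begin{aligned}
 \E|\det(M+\sigma\diag(G,0))|^2&=\sum_jj!\,\sigma^{2j}q_j(M)=\int_0^\infty e^{-s}f_M(\sigma^2s)\,ds\\
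 &\le\sum_{j\ge1}e^{1-j}f_M(j\sigma^2).
\end{aligned}
\label{eq:second}
\end{equation}
If $M$ is invertible, let $Z$ be the leading $n\times n$ block of $M^{-1}$. Jacobi's formula for the minors of an inverse, the Cauchy--Binet formula, and a Schur complement give, for $s\ge0$,
\[
 f_M(s)=|\det M|^2\det(I+sZ^*Z)=\det\begin{bmatrix}M&\sqrt s\,\Pi\\-\sqrt s\,\Pi&M^*\end{bmatrix}.
\]
By continuity, the first and last expressions agree for all $M$. For $M=S+X$ and $M=S+P$, the block matrices have the same skew-Hermitian part, and their Hermitian parts are $\diag(X,X)$ and $\diag(P,P)$. Lemma~\ref{lem:det} yields $f_{S+X}(s)\le f_{S+P}(s)$.

Now take $M=S+P$, first with $P\succ0$. The leading block of $M^{-1}+M^{-*}=2M^{-*}PM^{-1}$ gives $Z+Z^*\succeq2\mu Z^*Z$. Therefore $(I+\eta_jZ)^*(I+\eta_jZ)\succeq I+j\sigma^2Z^*Z$, and
\[
 f_{S+P}(j\sigma^2)\le|\det M|^2|\det(I+\eta_jZ)|^2=|\det(S+P+\eta_j\Pi)|^2.
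\]
This bound extends to singular $P$ by continuity. Insert both inequalities into~\eqref{eq:second} with $M=S+X$ and take square roots.
\end{proof}

\subsection{A Gaussian envelope}
Changing the matrix of the game shifts the pseudogradient by a vector that depends on $x$. To bound the effect on its density, we use the McMullen--Vitale inequality~\cite{McM91,Vit96}: for every nonempty bounded $S\subset\rr^n$,
\begin{equation}
 \int_{\rr^n}\sup_{s\in S}\varphi_1(y-s)\,dy=\E\exp\sup_{s\in S}\big(s'\zeta-\tfrac12\|s\|^2\big)\le e^{w(S)}.
\label{eq:vitale}
\end{equation}

\begin{lemma}\label{lem:envelope}
Let $\eta>0$, $\|z\|\le\tau$, and
\[
 \Phi(y)\eqdef\sup_{x\in K,\ 0\le s\le1}\varphi_{r(x)}\big(y-(2V+\eta I)x+sz\big).
\]
Then $\int\Phi\le5n_r\mathcal W(2V\hat K)e^{\eta w(\hat K)}$, where $n_r\eqdef1+\lceil n\log\chi\rceil$ if $\sigma>0$, and $n_r\eqdef1$ if $\sigma=0$.
\end{lemma}
\begin{proof}
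On $K$ we have $\tau\le r(x)\le\tau\chi$. Assign $x$ to the smallest $r_l\eqdef\tau e^{l/n}$, $l=0,1,\ldots$, with $r(x)\le r_l$. At most $n_r$ values occur. For such $x$ we have $\varphi_{r(x)}\le e\,\varphi_{r_l}$ and $x/r_l\in\hat K$. After rescaling $y$ by $r_l$, each value of $l$ thus contributes at most $e$ times the integral in~\eqref{eq:vitale} for
\[
 S=2V\hat K+\eta\hat K+\{-sz/r_l:0\le s\le1\}.
\]
The last summand has width at most $1/\sqrt{2\pi}$. Cover $2V\hat K$, apply~\eqref{eq:vitale} to each resulting part of $S$, and use $e^{1+1/\sqrt{2\pi}}<5$.
\end{proof}

\subsection{Counting breakpoints}
\begin{lemma}\label{lem:bulk}
For $0<t_0<\frac12$, let $B(t_0)$ be the number of breakpoints with $t_0\le t\le1-t_0$. Then
\[
 \E[B(t_0)1_{\mathcal E}]=O\big(m^2\sqrt\chi\,\log(1/t_0)\cdot n^{3/2}\gamma\log(2\chi)\cdot\mathcal I\big).
\]
If $\sigma=0$, the factor $n^{3/2}\gamma\log(2\chi)$ can be dropped.
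\end{lemma}
\begin{proof}
Suppose first that $\sigma>0$. We may assume $\mu\le\sigma\omega$, since lowering $\mu$ to $\sigma\omega$ affects neither~\eqref{eq:V} nor $\mathcal I$.

\emph{Step 1: an integral formula.} Let $\Omega_{J,i}(t)$ be the set of $(x,u_{-i})$ such that, with $u_i=0$, the entries $u_J$ are positive, the other entries of $u_{-i}$ are negative, and
\[
 A(x-x_0)+u^-\in Q_t,\qquad\|u^+\|_1\le4RL.
\]
Note that $x\in K$ on this set. By Proposition~\ref{prop:bounded}, on $\mathcal E$ it contains every breakpoint of type $(J,i)$ at time $t$. Let $y\eqdef\bar Cx+\bar c+A'u^+$. Given $G$, breakpoints are preimages under $\Theta$ of the vector $(c,d)$, whose density is $3^m\varphi_\tau(c-\bar c)$ on its support. By the area formula and~\eqref{eq:jacobian}, $\E[B(t_0)1_{\mathcal E}]$ is at most
\begin{equation}
 \int_{t_0}^{1-t_0}\beta^{-m}\sum_{i,J}\int_{\Omega_{J,i}(t)}
 \E\big[1_{\{\|G\|\le\gamma\}}|\Delta_{J,i}|\,\varphi_\tau(y+\sigma Gx)\big]\,dx\,du_{-i}\,dt.
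\label{eq:rice}
\end{equation}
Here the vector $\dot v$ in $\Delta_{J,i}$ is a function of the integration variables, and $\|\dot v\|_\infty\le\frac43$.

For $x\ne0$, put $\hat x=x/\|x\|$ and $\xi=G\hat x$. Given $G(I-\hat x\hat x')$, the vector $\xi$ is standard Gaussian and $\Delta_{J,i}=\alpha_0+\alpha_1'\xi$ is affine in it. The average of $|\Delta_{J,i}|$ over $\xi$ is at least $|\alpha_0|$ and at least $\sqrt{2/\pi}\|\alpha_1\|$. So $|\Delta_{J,i}|$ is at most $1+2\gamma$ times this average whenever $\|\xi\|\le\gamma$. The factor $\varphi_\tau(y+\sigma Gx)$ depends only on $\xi$ and has mean $\varphi_{r(x)}(y)$. Hence the expectation in~\eqref{eq:rice} is at most
\begin{equation}
 (1+2\gamma)\,\E|\Delta_{J,i}|\;\varphi_{r(x)}(y).
\label{eq:decouple}
\end{equation}

\emph{Step 2: bounding the determinant.} Fix $t$ and $i$, and set
\[
 \kappa\eqdef\frac{\rho\tau}{\beta},\qquad\epsilon\eqdef\frac{\beta}{4mRL},\qquad\text{so that}\quad(\kappa\epsilon)^{-1/2}=2\sqrt{m\chi}.
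\]
Let $p\eqdef\sqrt\kappa\,(a_i,0)$ and $q\eqdef\sqrt\epsilon\,(0,\dot v_J/\|\dot v_J\|)$, with $q=0$ if $J=\varnothing$. Expanding~\eqref{eq:Delta} along its border,
\[
 \Delta_{J,i}=\dot v_i\det H_J+2\sqrt{m\chi}\,\|\dot v_J\|\;p'\adj(H_J)q.
\]
For each complex number $\theta$ with $\theta^4=1$, let $Y_\theta\eqdef\frac12(p+\theta q)(p+\theta q)^*$. The formula for the determinant of a rank-one update gives
\[
 p'\adj(H_J)q=\tfrac12\sum_{\theta^4=1}\bar\theta\det(H_J+Y_\theta).
\]
Since $\frac43+\frac{16}3m\sqrt\chi\le7m\sqrt\chi$, we obtain $\E|\Delta_{J,i}|\le7m\sqrt\chi\max_Y\E|\det(H_J+Y)|$, where $Y$ ranges over $0$ and the four matrices $Y_\theta$. Each of them satisfies $0\preceq Y\preceq pp'+qq'\preceq\diag(\kappa a_ia_i',\epsilon I)$.

Let $S$ be the skew-symmetric part of $\E H_J$, and let
\[
 X=\diag(\bar C_s,0)+Y,\qquad P=\diag(\bar C_s+2V+\kappa a_ia_i',\ \epsilon I).
\]
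By~\eqref{eq:V} and $V\succeq0$, we have $P\pm X\succeq0$ and $P\succeq\mu\Pi$. With $C_\eta\eqdef\bar C+2V+\eta I$, Lemma~\ref{lem:gauss} gives
\begin{equation}
\begin{aligned}
 \E|\Delta_{J,i}|&\le7m\sqrt\chi\sum_{j\ge1}e^{(1-j)/2}\,T_{J,i}(\eta_j)\\
 T_{J,i}(\eta)&\eqdef\left|\det\begin{bmatrix}C_\eta+\kappa a_ia_i'&A_J'\\-A_J&\epsilon I\end{bmatrix}\right|.
\end{aligned}
\label{eq:T}
\end{equation}

\emph{Step 3: summing over the active sets.} For $\eta>0$, define on $\rr^{n+m}$ the map
\[
 \Psi(x,u)\eqdef\big(C_\eta x+\bar c+A'\tilde\lambda,\ \ A(x-x_0)+\tilde s\big)
\]
where $\tilde\lambda\eqdef u^++\kappa u_ie_i$, $\tilde s\eqdef u^--\epsilon u^+$, and $e_i$ is the $i$th unit vector. This is the KKT map of a strongly monotone game with softened constraints, and it is injective. Indeed, each $\tilde\lambda_l$ is nondecreasing and each $\tilde s_l$ is strictly decreasing in $u_l$. The differences between two points with the same image therefore satisfy
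\[
 \eta\|\delta x\|^2\le\delta x'C_\eta\delta x=\delta\tilde\lambda'\delta\tilde s\le0.
\]
So $\delta x=0$, then $\delta\tilde s=0$, and finally $\delta u=0$.

Thicken each $\Omega_{J,i}(t)$ by letting $u_i$ range over $(-\beta,0)$. The thickened sets are disjoint for different $J$. On each of them, a Schur complement with respect to the negative entries of $u$ shows that $|\det D\Psi|=T_{J,i}(\eta)$. The second component of $\Psi$ lies in the box
\[
 Q_t+[0,\beta]e_i-[0,\beta/m]^m
\]
whose volume is at most $2e\beta^m$. The first component $\tilde y$ satisfies $y=\tilde y-(2V+\eta I)x-\kappa u_ia_i$. Hence $\varphi_{r(x)}(y)\le\Phi(\tilde y)$, where $\Phi$ is as in Lemma~\ref{lem:envelope} with $z=\rho\tau a_i$. Changing variables by $\Psi$, we get
\begin{equation}
 \beta^{-m}\sum_J\int_{\Omega_{J,i}(t)}T_{J,i}(\eta)\,\varphi_{r(x)}(y)\,dx\,du_{-i}
 \le\frac{2e}{\beta}\int\Phi\le\frac{10e\,n_r}{\beta}\,\mathcal W(2V\hat K)\,e^{\eta w(\hat K)}.
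\label{eq:sumJ}
\end{equation}

\emph{Step 4: collecting the terms.} Combine~\eqref{eq:rice}--\eqref{eq:sumJ}, sum over $i$, and use $\int_{t_0}^{1-t_0}dt/\beta\le3\log(1/t_0)$. This yields
\[
 \E[B(t_0)1_{\mathcal E}]=O\Big(m^2\sqrt\chi\,\gamma\,n_r\log(1/t_0)\,\mathcal W(2V\hat K)\sum_{j\ge1}e^{\eta_jw(\hat K)-j/2}\Big).
\]
Put $h_j=\eta_j/\sigma$ and $\bar h=\omega-\mu/\sigma\ge0$. Since $j=h_j^2+2h_j\mu/\sigma$, the $j$th term of the sum equals $e^{\bar h^2/2}e^{-(h_j-\bar h)^2/2}$. For each integer $l\ge1$, at most $2l+2\mu/\sigma$ indices $j$ have $h_j\in(l-1,l]$. The sum is therefore $O(1+\omega)e^{\bar h^2/2}=O(\sqrt n)e^{\bar h^2/2}$, which proves the claim.

If $\sigma=0$, then~\eqref{eq:decouple} holds without the factor $1+2\gamma$. Lemma~\ref{lem:det} replaces~\eqref{eq:T} by $|\Delta_{J,i}|\le7m\sqrt\chi\,T_{J,i}(\eta)$ for every $\eta>0$. Apply~\eqref{eq:sumJ} with $n_r=1$ and let $\eta\to0$.
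\end{proof}

The bound grows only logarithmically as $t_0\to0$. A crude estimate is therefore enough near the two ends of the homotopy.

\begin{lemma}\label{lem:ends}
There is $t_0\in(0,\frac12)$ such that $\log(1/t_0)=O(n^2\log(mU))$ and $\E[(B-B(t_0))1_{\mathcal E}]\le1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ends}.
\end{proof}

\subsection{Main result}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:K} and~\ref{ass:F} hold. Let $\chi$ be as in~\eqref{eq:constants}, and let $\mathcal I$ be the index~\eqref{eq:index} for any $V\succeq0$ and $\mu\ge0$ satisfying~\eqref{eq:V}. Almost surely, rPAQ returns an exact equilibrium of the game $(C,c,A,b)$ after one linear program and at most $B$ pivots, where
\[
 \E B=O\big(m^2n^4\log^{3/2}(mU)\,\sqrt\chi\,\log(2\chi)\cdot\mathcal I\big).
\]
If $\sigma=0$, then $\E B=O\big(m^2n^2\log(mU)\sqrt\chi\cdot\mathcal I\big)$.
\end{theorem}
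\begin{proof}
Correctness is Proposition~\ref{prop:path}. Since $B\le B_{\max}$, the complement of $\mathcal E$ contributes at most $1$ to $\E B$. With $t_0$ from Lemma~\ref{lem:ends}, we thus have $\E B\le2+\E[B(t_0)1_{\mathcal E}]$. Apply Lemma~\ref{lem:bulk} and $\gamma=O(\sqrt{n\log m})$.
\end{proof}

From now on, \emph{polynomial} means polynomial in $n$, $m$, $\chi$, and $\log U$, unless other variables are named.

\section{Few negative eigenvalues}
\label{sec:rank}
We first consider games that fail to be monotone in $k$ directions, chosen adversarially.

\begin{theorem}\label{thm:rank}
\mbox{}
\begin{itemize}
\item[($i$)] Let $\nu_1,\ldots,\nu_k$ be the positive eigenvalues of $\sigma\omega I-\bar C_s$. For $\sigma=0$, these are the magnitudes of the negative eigenvalues of $C_s$. Then Theorem~\ref{thm:main} holds with
\[
 \mathcal I\le\prod_{l=1}^k\Big(1+\frac{8\nu_lR}{\tau}\Big)\le(9\chi)^k.
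\]
\item[($ii$)] For all integers $k,q\ge1$, there is a box-constrained game of $n=k(q+1)+1$ convex scalar players, with $\sigma=0$ and with $\chi$ and $\log U$ bounded by a fixed polynomial in $n$, such that $C_s$ has at most $k$ negative eigenvalues and, with probability at least $\frac12$, rPAQ makes at least $(2q+1)^k-1\ge(n/k)^k-1$ pivots.
\end{itemize}
\end{theorem}
\begin{proof}
($i$) Take $\mu=\sigma\omega$, and let $V$ be the positive part of $\mu I-\bar C_s$. The exponential factor in~\eqref{eq:index} is then $1$. Since $\hat K$ lies in the ball of radius $R/\tau$, the set $2V\hat K$ lies in a $k$-dimensional box with sides $s_l=4\nu_lR/\tau$. Cut side $l$ into $\lceil s_l\rceil$ equal parts. The width of a box is the sum of its sides divided by $\sqrt{2\pi}$, so
\[
 \mathcal W(2V\hat K)\le\prod_l\lceil s_l\rceil e^{\min\{s_l,1\}/\sqrt{2\pi}}\le\prod_l(1+2s_l).
\]
Finally, $\nu_lR\le(\|\bar C\|+\sigma\sqrt n)R\le L\le\tau\chi$.

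($ii$) See Appendix~\ref{app:rank}.
\end{proof}

Thus, when $m$, $\chi$, and $\log U$ are allowed to be polynomial in $n$ and $1\le k\le\sqrt n$, the largest expected number of pivots of rPAQ is $n^{\Theta(k)}$.

\section{Random interactions}
\label{sec:random}
For $\bar C=\mu I$, the spectrum of $C_s$ follows a semicircle law with center $\mu$ and radius $\sigma\sqrt{2n}$. Monotonicity therefore requires, asymptotically, a shift $\mu\ge\sigma\sqrt{2n}$. The next theorem shows that pivoting needs a smaller shift, determined by the \emph{statistical dimension} $\delta(\mathcal K)\eqdef\E\|\proj_{\mathcal K}\zeta\|^2$~\cite{ALMT14} of a cone containing $K$.

\begin{theorem}\label{thm:random}
\mbox{}
\begin{itemize}
\item[($i$)] Let $K$ lie in a closed convex cone $\mathcal K$, and let $\bar C_s\succeq\mu I$ with $\mu\ge\sigma\sqrt{\delta(\mathcal K)}$. Then Theorem~\ref{thm:main} holds with $\mathcal I=1$, so $\E B$ is polynomial. In particular, $\mu\ge\sigma\sqrt n$ suffices for every $K$, and $\mu\ge\sigma\sqrt{n/2}$ suffices for every $K\subseteq\rr^n_+$.
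\item[($ii$)] Let $\bar C=\mu I$, $\bar c=0$, $\sigma=\tau=1$, and $\mu^2/n\to\alpha>0$ as $n\to\infty$. Suppose that $K=[-1,1]^n$ and $\alpha<1$, or that $K=[0,1]^n$ and $\alpha<\frac12$. Then the expected number of equilibria and $\E B$ both grow exponentially in $n$.
\end{itemize}
\end{theorem}
\begin{proof}
($i$) The set $\sigma\hat K$ lies in the intersection of $\mathcal K$ with the unit ball. Hence $\omega\le\E\|\proj_{\mathcal K}\zeta\|\le\sqrt{\delta(\mathcal K)}$. Take $V=0$, and note that $\delta(\rr^n)=n$ and $\delta(\rr^n_+)=n/2$.

($ii$) See Appendix~\ref{app:random}.
\end{proof}

For $\bar C=\mu I$ and $\mu=\sigma\sqrt{n/2}$, the fraction of negative eigenvalues of $C_s$ tends to $\frac13-\frac{\sqrt3}{4\pi}\approx0.2$. So part~($i$) covers games on which a count of negative eigenvalues would give only an exponential bound.

The two thresholds are known from the study of random dynamics. The value $\sigma\sqrt n$ is May's stability threshold~\cite{May72}. The value $\sigma\sqrt{n/2}$ is the transition predicted by methods of statistical physics for replicator and Lotka--Volterra models with independent interactions~\cite{OD92,Bun17}. Part~($i$) shows that exact pivoting reaches both, for arbitrary shared constraints and linear terms. Part~($ii$) concerns the whole set $\mathcal S$. We do not claim that the arc followed by rPAQ is long beyond the threshold.

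\section{Examples}
\label{sec:examples}
In both examples $\sigma=0$, so only the linear cost terms are perturbed.

\subsection{Game-theoretic MPC}
Fix a continuous-time linear plant and a prediction time, and divide the latter into $T$ sampling steps. Player $i$ chooses its inputs $x_{i,0},\ldots,x_{i,T-1}$ to minimize
\[
 \frac12\sum_{l=0}^{T-1}\big(\xi_{l+1}'W_i^{\xi}\xi_{l+1}+x_{i,l}'W_i^{x}x_{i,l}\big)
\]
where $\xi_l$ is the predicted state. The state weights $W_i^\xi\succeq0$ are fixed but arbitrary, and $W_i^x\succeq r_0I$ with $r_0>0$.

Each input sample affects each predicted state with a gain of order $1/T$. Hence $C$ is the sum of a block-diagonal matrix bounded below by $r_0I$ and a matrix $M$ with $O(T^2)$ entries of size $O(1/T)$. The constants here depend on the plant, the weights, and the prediction time. The Frobenius norm $\|M\|_F$ is thus bounded, and $C_s$ has at most $\|M\|_F^2/r_0^2$ negative eigenvalues for every $T$.

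Consider any input and state constraints satisfying Assumption~\ref{ass:K}, with data rounded as in Assumption~\ref{ass:F} to accuracy $O(1/T)$. By Theorem~\ref{thm:rank}, the expected number of pivots is polynomial in $T$, $m$, $\chi$, and $\log U$, with a degree independent of $T$. The weights need not make the game monotone.

\subsection{Bimatrix games}
Let each of two players have pure strategies $0,1,\ldots,p$ and payoffs in $[0,1]$. Eliminating the probabilities of strategy $0$ gives an LQ-GNEP with $n=2p$, where $K$ is the product of two copies of $\{z\ge0:\one'z\le1\}$. The diagonal blocks of $C$ vanish, and its other entries lie in $[-2,2]$. Perturbing $c$ amounts to paying an independent $\mathcal N(0,\tau^2)$ bonus for each strategy $1,\ldots,p$ of each player.

If the sum of the two payoff matrices has rank $k$, then $C_s$ has at most $k$ negative eigenvalues. The expected number of pivots is then polynomial for fixed $k$.

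For a general game, take $\mu=0$ and let $V$ be the positive part of $-C_s$. Since $V^2\preceq C_s^2$, the columns of $V$ have norm at most $2\sqrt p$. The set $2V\hat K$ is therefore a sum of two convex hulls of $p+1$ points, each point of norm at most $4\sqrt p/\tau$. The standard bound for a maximum of Gaussians gives
\[
 \mathcal I\le e^{w(2V\hat K)}\le\exp\big(12\sqrt{p\log(p+1)}/\tau\big).
\]
So the expected number of pivots is subexponential in $p$ for \emph{every} bimatrix game of polynomial encoding length, whenever $\sqrt{\log p/p}\ll\tau\le1$.

\section{Conclusion}
\label{sec:conclusion}
Once its homotopy parameter may decrease, the parametric active-set method solves LQ-GNEPs on polytopes without any monotonicity assumption. Its smoothed complexity is controlled by one geometric index. The resulting bound is polynomial for a fixed number of adversarial nonmonotone directions, and for random interactions up to the threshold at which exponentially many equilibria can appear in expectation.

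We have not optimized the polynomial factor, and the guarantees concern the perturbed game in exact arithmetic. Open problems include the length of the followed arc beyond the threshold of Theorem~\ref{thm:random}, and extensions to unbounded feasible sets and nonlinear pseudogradients.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:ends}}
\label{app:ends}
\begin{proof}
Let $f$ be a nonzero polynomial with integer coefficients in independent standard Gaussians, affine in each variable and of degree at most $l$. We claim that
\begin{equation}
 \Pr(|f|<\delta^l)\le l\delta\qquad\text{for }0<\delta\le1.
\label{eq:small}
\end{equation}
This is clear if $f$ is constant. Otherwise write $f=zf_1+f_0$, where $f_1\ne0$ and $f_0$ do not depend on the variable $z$. The density of $z$ is below $\frac12$, so $\Pr(|f|<\delta|f_1|)\le\delta$. Induction applied to $f_1$ gives~\eqref{eq:small}.

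Fix a half, its outer end $t_*\in\{0,1\}$, and a type $(J,i)$ with $|J|\le n$. Let $D(t)$ be the determinant in~\eqref{eq:Delta} with its last column replaced by $(c,b_J(t),b_i(t))$. It is affine in $t$, with slope $\Delta_{J,i}$. It vanishes at a breakpoint of this type, where $(x,u_J,1)$ is a null vector of the matrix. By Proposition~\ref{prop:path}, a breakpoint with $|t-t_*|<t_0$ therefore implies
\[
 0<|D(t_*)|<t_0|\Delta_{J,i}|.
\]
The matrix in~\eqref{eq:Delta} has order at most $2n+1$, and on $\mathcal E$ its entries are at most $2U\gamma$ in absolute value. So $|\Delta_{J,i}|\le(2U\gamma(2n+1))^{2n+1}$ on $\mathcal E$.

Since $b(t_*)\in\{b-\one,b\}$, the quantity $f\eqdef U^{2n+1}D(t_*)$ is a polynomial in the entries of $(G,g)$ with integer coefficients. It is affine in each variable and has degree at most $n$. Choose
\[
 \delta=\frac1{nB_{\max}},\qquad t_0=\delta^n\big(2U^2\gamma(2n+1)\big)^{-(2n+1)}.
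\]
On $\mathcal E$, a breakpoint as above then forces $0<|f|<\delta^n$. This is impossible if $f$ is the zero polynomial, and otherwise has probability at most $1/B_{\max}$ by~\eqref{eq:small}. There are at most $B_{\max}$ choices of half and type, and $\log(1/t_0)=O(n^2\log(mU))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}($ii$)}
\label{app:rank}
\begin{proof}
The variables are a clock $z\in[0,1]$ and $k$ blocks. Block $l$ consists of $y_l\in[-q,2q]$ and $\xi_{l1},\ldots,\xi_{lq}\in[0,1]$. Let $x_0$ be the center of this box, $\epsilon=1/(20kq)$, and $\tau=1/(60n^2)$. Put
\[
 \theta\eqdef(k+1)\Big(1-\frac{2(1-z)}{\epsilon}\Big),\qquad s_l\eqdef\sum_j\xi_{lj}
\]
and take the nominal pseudogradient
\[
 F_z=-1,\qquad F_{y_l}=y_l-s_l,\qquad F_{lj}=j-\frac12-y_l-\frac{\theta}{2l}.
\]
The diagonal of $C$ is nonnegative, so all players are convex. On the subspace $s_1=\cdots=s_k=0$ we have $x'Cx=\sum_ly_l^2\ge0$, so $C_s$ has at most $k$ negative eigenvalues. Both $\chi$ and $\log U$ are bounded by a polynomial in $n$. As $\epsilon/\tau\ge3n$, we have $\tau\|g\|_\infty\le\epsilon$ with probability at least $\frac12$. Assume this from now on, and let $F$ denote the perturbed pseudogradient.

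\emph{A final time window.} Since $F_z<0$, the clock is always at its upper bound, which increases with $t$. Consider the window of times in which $1-z\le\epsilon$. It lies in the second half, and $\theta$ increases affinely from $-(k+1)$ to $k+1$ across it. In this window, the bounds on each $\xi_{lj}$ are within $2\epsilon$ of $0$ and $1$. The bounds on $y_l$ are within $6q\epsilon\le0.3$ of $-q$ and $2q$. They are therefore inactive, and $|y_l-s_l|\le\epsilon$. Given $t$, the blocks are independent of one another.

\emph{One block.} The values $F_{lj}$ are strictly increasing in $j$. At an equilibrium, therefore, an initial run of the $\xi_{lj}$ is at the upper bound, at most one is strictly between its bounds, and the rest are at the lower bound. Put the first $j-1$ at the upper bound and those after the $j$th at the lower bound. Then
\[
 F_{lj}=\pm\frac12-\frac{\theta}{2l}+e(t),\qquad|e(t)|\le(2q+2)\epsilon\le\frac1{5k}
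\]
with the plus sign if $\xi_{lj}$ is at its lower bound and the minus sign if it is at its upper bound. In both cases $F_{lj}$ is affine in $t$, positive at the start of the window, and negative at its end. At its root $t_{lj}^\pm$, the value of $\theta$ is within $\frac25$ of $\pm l$.

The configuration with exactly $j$ upper bounds and $q-j$ lower bounds is an equilibrium for $t_{lj}^-\le t\le t_{l,j+1}^+$. Here the first inequality is omitted for $j=0$ and the second for $j=q$. The configuration with $\xi_{lj}$ strictly between its bounds yields one equilibrium for each $t\in(t_{lj}^-,t_{lj}^+)$. So the equilibria of block $l$ form a single zigzag of $2q+1$ segments across the window. Each segment covers the range $|\theta|\le l-\frac25$, and all turning points have $|\theta|\le l+\frac25$.

\emph{All blocks.} We claim that the joint equilibria of blocks $1,\ldots,l$ form a single arc across the window that meets $\theta=0$ exactly $(2q+1)^l$ times. Assume this for $l-1$. The first $l-1$ blocks have a unique equilibrium whenever $|\theta|>l-\frac35$, and in particular at the turning points of block $l$. Hence they traverse their arc once over each segment of block $l$, and these $2q+1$ traversals join end to end. This proves the claim.

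The path of rPAQ must cross the window, so it contains the entire arc for $l=k$. The $(2q+1)^k$ points of this arc with $\theta=0$ have distinct active sets.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}($ii$)}
\label{app:random}
\begin{proof}
Write $K=[a,1]^n$ with $a\in\{-1,0\}$. Equilibria correspond bijectively to solutions $z$ of
\begin{equation}
 \mu z+Gx+g=0,\qquad x=\proj_Kz.
\label{eq:fixed}
\end{equation}
Let $D$ be the diagonal projector onto the coordinates with $a<z_l<1$, let $k=k(z)$ be its rank, and write $r=r(x)$. By the area formula, the number $N_{\rm eq}$ of equilibria satisfies
\begin{equation}
 \E N_{\rm eq}=\int_{\rr^n}\E\big[\,|\det(\mu I+GD)|\ \big|\ Gx+g=-\mu z\big]\,\varphi_r(\mu z)\,dz.
\label{eq:Neq}
\end{equation}

\emph{The conditional determinant.} Let $\mathcal D_j\eqdef\E|\det(\mu I+G_j)|$, where $G_j$ is a $j\times j$ standard Gaussian matrix. For $Dx\ne0$, choose an orthonormal basis $f_1,\ldots,f_k$ of the range of $D$ with $f_1=Dx/\|Dx\|$. The determinant in~\eqref{eq:Neq} equals $\mu^{n-k}\det[f_i'(\mu I+G)f_j]_{i,j}$.

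The vectors $f_2,\ldots,f_k$ are orthogonal to $x$ and to $f_1$. Under the conditioning, $Gf_2,\ldots,Gf_k$ are thus standard Gaussian and independent of $Gf_1$. The conditional mean of $G$ is $-\mu zx'/r^2$, and $Dz=Dx$. By Jensen's inequality, applied to the first row and column of the $k\times k$ matrix, the conditional expectation in~\eqref{eq:Neq} is at least
\[
 \mu^{n-k+1}\big(1-\|Dx\|^2/r^2\big)\,\mathcal D_{k-1}.
\]
The map $z\mapsto\zeta=\mu z/r$ has Jacobian $(\mu/r)^n(1-\|Dx\|^2/r^2)$. It is a bijection. Its inverse is $z=\zeta/h$, where $h>0$ is the unique root of
\[
 h^2+\sum_l\sat_h(\zeta_l)^2=\mu^2
\]
and $\sat_h$ is the projection onto $[ah,h]$. Changing variables in~\eqref{eq:Neq}, we get, for standard Gaussian $\zeta$ and $k=k(\zeta/h)$,
\begin{equation}
 \E N_{\rm eq}\ge\E\big[1_{\{k\ge2\}}\,\mathcal D_{k-1}/\mu^{k-1}\big].
\label{eq:lower}
\end{equation}

\emph{The typical value of $k$.} As $h$ goes from $0$ to $\infty$, the function $\E\sat_h(\zeta_1)^2$ increases strictly from $0$ to $1$ if $a=-1$, and from $0$ to $\frac12$ if $a=0$. It therefore equals $\alpha$ at a unique $h_*$. By the law of large numbers and monotonicity in $h$, we have $h\to h_*$ and $k/n\to\alpha_1$ in probability, where
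\[
 \alpha_1\eqdef\Pr(ah_*<\zeta_1<h_*)=\E[\zeta_1\sat_{h_*}(\zeta_1)]>\E\sat_{h_*}(\zeta_1)^2=\alpha.
\]
The first equality here is Gaussian integration by parts.

\emph{Exponential growth.} The closed form for $\mathcal D_j$ in~\cite[Sec.~4]{EKS94} is a sum of two nonnegative terms. Keeping the first gives
\[
 \mathcal D_j\ge\frac{2^{j/2}}{\sqrt\pi}\,\Gamma\Big(\frac{j+1}2\Big)\,e^{\mu^2/2}\cdot e^{-\mu^2}\sum_{l=0}^{j-1}\frac{\mu^{2l}}{l!}.
\]
For $j\ge\frac12(\alpha+\alpha_1)n$, the last factor is a Poisson probability that tends to $1$ uniformly. Stirling's formula then shows that $\mathcal D_j/\mu^j$ is at least a positive constant times
\[
 \exp\Big(\tfrac12\big[\,j\log(j/\mu^2)-j+\mu^2\,\big]\Big).
\]
This is exponentially large in $n$, because $j/\mu^2$ stays above a constant greater than $1$. By~\eqref{eq:lower}, $\E N_{\rm eq}$ grows exponentially.

\emph{Breakpoints.} By Sard's theorem, almost surely every solution of~\eqref{eq:fixed} has no coordinate in $\{a,1\}$ and has $\det(\mu I+GD)\ne0$. Each equilibrium is then strictly complementary with $H_J$ nonsingular, so it is the limit of an end of an arc of $\mathcal S$. If this arc has no breakpoint, then $J$ is constant along it and $(x,u)$ is a function of $t$, so it cannot have both ends at $t=1$. Proposition~\ref{prop:path}($ii$) now gives $N_{\rm eq}\le1+2B$, and $\E B$ grows exponentially as well.
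\end{proof}

\end{document}
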